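\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\lrse}{\psi_{\text{LRSE}}}
\begin{document}

\title{A Short Proof that Relative Surprise Inferences are Limits of Bayes Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evans and Jang showed that the least relative surprise estimator, and hence the
MLE, is a limit of Bayes rules for loss functions built from the prior. This
theorem is proved here by summing one inequality over the cells of a partition.
The proof needs no limit of densities and no condition on the shapes of the
cells, and its loss functions do not depend on the data. A short proof of the
companion theorem on credible regions is also given.
\end{abstract}

\section{Introduction}

Consider a model $\{f_{\theta}:\theta\in\Theta\}$ for data $x$, a proper prior
on $\Theta$ and a parameter of interest $\psi=\Psi(\theta)$, whose set of values
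is also denoted $\Psi$. Write $P$ and $Q$ for the prior and posterior
distributions of $\psi$, with finite densities $\pi_{\Psi}>0$ and
$\pi_{\Psi}(\cdot\,|\,x)$. The \textit{relative belief ratio}
$R(\psi)=\pi_{\Psi}(\psi\,|\,x)/\pi_{\Psi}(\psi)$ then satisfies
\begin{equation}
Q(A)=\int_{A}R\,dP \label{density}
\end{equation}
for all measurable $A$. Both $Q$ and $R$ depend on $x$, while $P$ does not. The
maximizer $\lrse(x)$ of $R$ is the \textit{least relative surprise estimator}
(LRSE) and the upper level sets of $R$ are the \textit{relative surprise
regions}, see Evans (1997). For $\psi=\theta$ these are the MLE and the
likelihood regions.

The main result of Evans and Jang (2011), their Theorem 6, states that for a
continuous parameter the LRSE is a limit of Bayes rules. The space is cut into
small cells, and a wrong decision costs the reciprocal of the prior probability
of the true cell, capped at $1/\eta$. Their proof obtains a Bayes rule from a
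case analysis of capped and uncapped cells. It then follows the cell containing
$\lrse(x)$: the cap is adjusted to that cell, its ratio of posterior to prior
probability is passed to the limit, and it is compared with the distant cells
and with the cell chosen by the Bayes rule. Evans and Jang (2024) argue along
the same lines, and we know of no other proof.

Our proof does not follow any particular cell. It adds up the inequalities that
define the Bayes rule, over the cells meeting a fixed compact set. This removes
the limit along shrinking cells, together with the regularity conditions that
support it. The case analysis is replaced by the remark that a convergent series
of nonnegative terms has a largest term. As a by-product, one choice of $\eta$
serves all $x$, whereas the choice in the original proof depends on $x$.

In Section 2 we identify the Bayes rules for a fixed partition and in Section 3
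we prove the main theorem. In Section 4 we obtain Theorems 10 and 11 of Evans
and Jang (2011), on regions, from a single argument. Only elementary measure
theory is used.

The loss function, the formula for its posterior risk and the use of
(\ref{density}) to exclude distant cells are due to Evans and Jang (2011).
Locating a maximizer through a well-separated maximum is standard in
M-estimation, see van der Vaart (1998, Section 5.2). The logarithm of the
essential supremum of $R$ is the R\'{e}nyi divergence of order $\infty$, and our
summation is an elementary relative of its weak lower semicontinuity, see van
Erven and Harremo\"{e}s (2014, Theorems 6 and 19). Bassett and Deride (2019)
treat the corresponding problem for the posterior mode by hypo-convergence. None
of these results is assumed below.

\section{Bayes Rules from Prior-based Loss Functions: The Discrete Case}

Take a finite or countable partition of $\Psi$ into measurable cells of positive
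prior probability, and let $B(\psi)$ be the cell containing $\psi$. One point is
marked in each cell and the marked points are the available actions. For
$\eta>0$ the loss from action $a$ is
\begin{equation}
L(\theta,a)=\frac{I(\Psi(\theta)\notin B(a))}{\max(\eta,P(B(\Psi(\theta))))}.
\label{loss}
\end{equation}
By a Bayes rule we mean a rule minimizing the posterior risk at every $x$.
Define the \textit{score} of a cell $B$ to be
\[
g(B)=Q(B)/\max(\eta,P(B)).
\]

\noindent\textbf{Theorem 1}. A Bayes rule for (\ref{loss}) exists, and the Bayes
rules are those that always select a cell of largest score.

\noindent Proof: The posterior risk of $a$ is $\sum_{B}g(B)-g(B(a))$. The series
has nonnegative terms and sum at most $1/\eta$, so it has a largest term.
Selecting the first such term in a fixed enumeration of the cells gives a
measurable rule.\smallskip

When $\Psi$ is countable and the cells are points, nothing more is needed. As
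Evans and Jang observe, $\eta\leq\pi_{\Psi}(\lrse(x))$ gives
$g(\{\psi\})\leq R(\psi)\leq R(\lrse(x))=g(\{\lrse(x)\})$. So the LRSE minimizes
the posterior risk, and does so uniquely when it is the only maximizer of $R$.

\section{Bayes Rules from Prior-based Loss Functions: The Continuous Case}

Now let $\Psi$ be an open subset of a Euclidean space. For each
$\lambda\in(0,1)$ take a partition as in Section 2, with cells
$B_{\lambda}(\psi)$ of diameter at most $d_{\lambda}$, where
$d_{\lambda}\rightarrow0$ as $\lambda\rightarrow0$. Every regular discretization
in the sense of Evans and Jang is of this kind. Let $\delta_{\lambda,\eta}$
denote any Bayes rule for (\ref{loss}) on this partition.

Choose finitely many cells with total prior probability at least $1-\lambda$,
call them the \textit{retained} cells, and put
\[
\eta(\lambda)=\min\{P(B):B\text{ is retained}\}>0.
\]
This number involves only the prior and the partition.

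We need two conditions on $R$. The first is the separation hypothesis of Evans
and Jang,
\begin{equation}
\sup\{R(\psi):||\psi-\lrse(x)||\geq\epsilon\}<R(\lrse(x))\quad\text{for all }
\epsilon>0. \label{sep}
\end{equation}
The second says that the maximum of $R$ is not produced by a null set,
\begin{equation}
P(R>s)>0\quad\text{for all }s<R(\lrse(x)). \label{ess}
\end{equation}
This is a weakening of their standing smoothness assumption. That assumption
enters their proof, at $\psi=\lrse(x)$, through the limit
\begin{equation}
Q(B_{\lambda}(\psi))/P(B_{\lambda}(\psi))\rightarrow R(\psi)\quad\text{as }
\lambda\rightarrow0, \label{limit}
\end{equation}
which holds wherever $R$ is continuous. If $P(R>s)=0$, then no ratio in
(\ref{limit}) exceeds $s$. So (\ref{limit}) at $\lrse(x)$ implies (\ref{ess}),
and the next result contains their Theorem 6.\smallskip

\noindent\textbf{Theorem 2}. For every $x$ satisfying (\ref{sep}) and
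(\ref{ess}), we have $\delta_{\lambda,\eta}(x)\rightarrow\lrse(x)$ as
$\lambda\rightarrow0$ with $0<\eta\leq\eta(\lambda)$.

\noindent Proof: Fix $\epsilon>0$. By (\ref{sep}) there is an $s<R(\lrse(x))$
such that $\{R>s\}$ lies within distance $\epsilon$ of $\lrse(x)$. By
(\ref{ess}) this set has positive prior probability, so it contains a compact
set $K$ with $P(K)>0$. By (\ref{density}), $Q(K)>sP(K)$.

Let $B^{\ast}$ be the cell selected by $\delta_{\lambda,\eta}(x)$. A retained
cell $B$ has score $Q(B)/P(B)$, so Theorem 1 gives
$Q(B)\leq g(B^{\ast})P(B)$. Sum this over the retained cells that meet $K$, all
of which lie in $K_{\lambda}=\{\psi:\text{dist}(\psi,K)\leq d_{\lambda}\}$. The
cells not retained have total posterior probability at most
$\lambda R(\lrse(x))$, and so
\begin{equation}
Q(K)\leq g(B^{\ast})P(K_{\lambda})+\lambda R(\lrse(x)). \label{key}
\end{equation}
Since $K$ is closed, $P(K_{\lambda})\rightarrow P(K)$, and (\ref{key}) forces
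$g(B^{\ast})>s$ for all small $\lambda$. Then $Q(B^{\ast})>sP(B^{\ast})$, so
$B^{\ast}$ meets $\{R>s\}$ by (\ref{density}). Hence
$||\delta_{\lambda,\eta}(x)-\lrse(x)||\leq\epsilon+d_{\lambda}$, which proves
the theorem.\smallskip

\noindent The proof uses only that $B^{\ast}$ has the largest score. It
therefore applies unchanged with $\eta=0$, and this gives Corollary 7 of Evans
and Jang (2011).\smallskip

\noindent\textbf{Corollary 3}. Under (\ref{sep}) and (\ref{ess}), if
$\hat{\psi}_{\lambda}(x)$ lies in a cell maximizing $Q(B)/P(B)$, then
$\hat{\psi}_{\lambda}(x)\rightarrow\lrse(x)$ as $\lambda\rightarrow0$.\smallskip

Two examples, neither of which is needed for the proof, explain the form of
Theorem 2. The first shows that (\ref{ess}) cannot simply be dropped. The second
shows that following the cell of the LRSE cannot in general yield an
$\eta(\lambda)$ free of $x$.\smallskip

\noindent\textbf{Example 1.} \textit{A maximum on a null set}

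Let $\psi=\theta$ be uniform on $(0,1)$ and $x\sim\text{Bernoulli}(p(\theta))$,
where $p(1/3)=1$, $p(2/3)=0$ and $p(\theta)=(1+\theta)/3$ otherwise. For either
value of $x$, the ratio $R$ equals $2$ at one point and is at most $4/3$
elsewhere, so (\ref{sep}) holds. Take $x=1$ and $n$ intervals of equal length.
Whatever $\eta$ is, the Bayes rule selects the rightmost interval. It thus tends
to $1$, although $\lrse(1)=1/3$.\smallskip

\noindent\textbf{Example 2.} \textit{Normal location}

Let $\psi=\theta\sim N(0,1)$ and $x\sim N(\theta,1)$, so that $\lrse(x)=x$.
Start from the intervals $[j,j+1)$, with $j$ an integer. At stage $n$ cut each
current cell $[a,b)$ into infinitely many intervals $[t_{i},t_{i+1})$ of length
at most $1/n$, where $t_{0}=a$ and $t_{i}\uparrow b$. Given any numbers
$\eta_{n}>0$, we can successively choose stage $n$ cells
$B_{n}\subset B_{n-1}$ with $P(B_{n})<\eta_{n}$. The closure of $B_{n}$ lies in
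$B_{n-1}$, so some $x$ belongs to all of them. For this $x$ the loss is capped
on the cell of the LRSE at every stage. Nevertheless, Theorem 2 applies to every
$x$.

\section{Credible Regions from Prior-based Loss Functions}

We keep the setting of Section 3 and fix $x$ and $0<\gamma<1$. For a measurable
$h:\Psi\rightarrow[0,\infty)$ put
\[
D_{\gamma}(h)=\{\psi:h(\psi)\geq c\},\quad\text{where }
c=\sup\{k:Q(h\geq k)\geq\gamma\}.
\]
For $\eta\geq0$ let $g_{\lambda,\eta}(\psi)$ be the score of
$B_{\lambda}(\psi)$. The $\gamma$-relative surprise region is
$C_{\gamma}(x)=D_{\gamma}(R)$. Its counterpart for the discretized problem,
viewed as a union of cells, is
$C_{\lambda,\gamma}(x)=D_{\gamma}(g_{\lambda,0})$. The $\gamma$-lowest posterior
loss region of Bernardo (2005) is the smallest lower level set of the posterior
risk having posterior probability at least $\gamma$. As the risk is a constant
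minus the score, this region, again viewed as a union of cells, is
$L_{\eta,\lambda,\gamma}(x)=D_{\gamma}(g_{\lambda,\eta})$.

The next result comprises Theorems 10 and 11 of Evans and Jang (2011), whose
proofs use (\ref{limit}) at every $\psi$.\smallskip

\noindent\textbf{Theorem 4}. Suppose that (\ref{limit}) holds for $P$-almost
every $\psi$ and that $R$ has a continuous distribution under $Q$. Then, outside
a $P$-null set,
\[
C_{\gamma}(x)=\lim_{\lambda\rightarrow0}C_{\lambda,\gamma}(x)
=\lim_{\lambda\rightarrow0}\liminf_{\eta\rightarrow0}L_{\eta,\lambda,\gamma}(x)
=\lim_{\lambda\rightarrow0}\limsup_{\eta\rightarrow0}L_{\eta,\lambda,\gamma}(x).
\]

\noindent The proof is in the Appendix. The original argument passes through a
separate theorem for countable spaces, and controls the cutoffs $c$ by
perturbing $\gamma$. Both steps can be avoided by asking how much posterior
probability ranks above a given point. For $h=R$ this quantity is the complement
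of the tail probability that Evans (1997) uses to assess hypotheses.

\section{Conclusions}

The convergence of the Bayes rules to the LRSE comes down to inequality
(\ref{key}). The cells need only be small, and the cap on the loss need only be
inactive on most of the prior mass. The loss functions can therefore be fixed
before the data are seen, and the same ones serve every sampling model
satisfying (\ref{sep}) and (\ref{ess}).

\section*{Appendix}

\noindent\textbf{Proof of Theorem 4}: Put
$T_{h}(\psi)=Q(\{\zeta:h(\zeta)>h(\psi)\})$. A point $\psi$ lies outside
$D_{\gamma}(h)$ exactly when $Q(h\geq k)\geq\gamma$ for some $k>h(\psi)$, and
the supremum of $Q(h\geq k)$ over $k>h(\psi)$ is $T_{h}(\psi)$. Thus
\begin{equation}
\{T_{h}<\gamma\}\subset D_{\gamma}(h)\subset\{T_{h}\leq\gamma\}. \label{rank}
\end{equation}
Since $R$ has a continuous distribution under $Q$, the variable $T_{R}$ is
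uniform under $Q$, and $N=\{T_{R}=\gamma\}$ is $Q$-null. Where $R=0$ we have
$T_{R}=1$, so $R>0$ on $N$ and (\ref{density}) gives $P(N)=0$.

Fix $\psi\notin N$ at which (\ref{limit}) holds. For $Q$-almost every $\zeta$ we
have $g_{\lambda,0}(\zeta)\rightarrow R(\zeta)\neq R(\psi)$. By bounded
convergence, both
\begin{equation}
Q(g_{\lambda,0}>g_{\lambda,0}(\psi))\quad\text{and}\quad
Q(g_{\lambda,0}\geq g_{\lambda,0}(\psi)) \label{ends}
\end{equation}
tend to $T_{R}(\psi)$. So for all small $\lambda$ they lie strictly on the same
side of $\gamma$ as $T_{R}(\psi)$. Fix such a $\lambda$. As $\eta\rightarrow0$
we have $g_{\lambda,\eta}\rightarrow g_{\lambda,0}$ pointwise, so Fatou's lemma,
applied to the sets $\{g_{\lambda,\eta}>g_{\lambda,\eta}(\psi)\}$ and to their
complements, places every limit point of $T_{g_{\lambda,\eta}}(\psi)$ between
the two numbers (\ref{ends}). By (\ref{rank}), for all small $\eta$ the point
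$\psi$ belongs either to all three of $C_{\gamma}(x)$, $C_{\lambda,\gamma}(x)$
and $L_{\eta,\lambda,\gamma}(x)$ or to none of them. This gives the three
equalities.

\begin{center}
{\LARGE References}
\end{center}

\begin{description}
\item[ ] Bassett, R. and Deride, J. (2019). Maximum a posteriori estimators as a
limit of Bayes estimators. Math. Program., 174, 129--144.

\item[ ] Bernardo, J.~M. (2005). Intrinsic credible regions: an objective
Bayesian approach to interval estimation. Test, 14, 317--384.

\item[ ] Evans, M. (1997). Bayesian inference procedures derived via the concept
of relative surprise. Comm. Statist. Theory Methods, 26, 1125--1143.

\item[ ] Evans, M. and Jang, G.~H. (2011). Inferences from prior-based loss
functions. arXiv:1104.3258.

\item[ ] Evans, M. and Jang, G.~H. (2024). Relative belief inferences from
decision theory. arXiv:2406.08732.

\item[ ] van der Vaart, A.~W. (1998). Asymptotic Statistics. Cambridge
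University Press, Cambridge.

\item[ ] van Erven, T. and Harremo\"{e}s, P. (2014). R\'{e}nyi divergence and
Kullback-Leibler divergence. IEEE Trans. Inform. Theory, 60, 3797--3820.
\end{description}

\end{document}
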